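# Tracking a Random-Walk Hyperplane through Label Noise: Near-Optimal Classification in Polynomial Time for Every Feature Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ learners that classify data labeled by a drifting hyperplane. The normal vector performs a stationary Gaussian autoregressive walk with known covariance and known rate $\gamma$. Labels are flipped with a known probability below $1/2$. Features are drawn independently of the hyperplane from fixed distributions, which are arbitrary and unknown. For nodes that share their samples, we give a polynomial-time algorithm whose excess misclassification probability is at most $C\log^7(N/\gamma)$ times the error of the best learner that sees noise-free labels and knows the feature distributions, plus a term for communication delay. The constant $C$ is absolute, and no margin or bound on the dimension is required. We also show that, with noise-free labels and a common feature distribution, cooperation reduces the optimal error by at most $\sqrt N$, up to logarithmic factors.

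## 1. Introduction

An online classifier must label each feature vector before the correct label is revealed. Its *excess-risk* is the amount by which its expected loss exceeds that of the best classification rule. When that rule drifts, old data lose their value and the excess-risk settles at a positive level. The basic problem is to determine how low this level can be made at a reasonable computational cost.

Towfic, Chen and Sayed [1] studied this problem over networks. They bounded the excess-risk of diffusion strategies for a strongly convex risk whose minimizer follows a random walk, and they used a randomly rotating hyperplane as the motivating application. Related bounds appear in [2, 3]. These results leave two issues open. First, they control a surrogate risk, and minimizing a standard convex surrogate can give a poor classifier when labels are flipped at random [4]. Second, they do not compare the classifier with the best one possible for the data at hand.

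The misclassification probability itself has mostly been studied under worst-case drift, where consecutive concepts may disagree with probability $\Delta$ [5]. Efficient algorithms for uniformly distributed features and noise-free labels appear in [6, 7]. For noisy labels and a margin condition, Ma et al. [8] give an efficient algorithm whose excess error scales as $\Delta^{1/3}$. They also give evidence that efficient algorithms cannot reach the statistically optimal scaling $\Delta^{1/2}$. For random-walk drift, the best one-pass rules for isotropic features in the high-dimensional limit are described in [9].

Label noise is the source of the computational difficulty. Without it, the posterior of a Gaussian hyperplane is log-concave and can be sampled, an idea used in [12]. With it, log-concavity is lost. A fixed hyperplane can still be learned in polynomial time [10], but statistical-query lower bounds indicate a polynomial loss in accuracy, even for Gaussian features [11].

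In this work we ask whether such a loss is also unavoidable for the randomly rotating hyperplane. We show that it is not. The drift is more structured than in [5–8]: it is a stationary Gaussian walk with known parameters, independent of the features. The noise rate is known and the nodes share their samples. Under these conditions, one polynomial-time algorithm is within a polylogarithmic factor of the noise-free optimum *for each feature distribution separately*, apart from a delay term (Theorem 1). To our knowledge, no guarantee of this kind was available. We also bound the gain from cooperation (Theorem 2) and give a simple stochastic-gradient rule with a dimension-dependent guarantee (Theorem 3).

Several ingredients come from earlier work. These are noise-corrected perceptron losses [13], reweighting by the inverse margin [14], successive localization [15, 16], selection of samples by their distance to a span [17], prior-mass bounds for Gaussian measures [18], and the link between label entropy and prediction error [19]. The new elements are a geometric trade-off that holds for every feature distribution (Lemma 2) and a cascade of learners that uses it to tolerate label noise.

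## 2. Problem Formulation and Algorithm

At each round $i$, node $k\in\{1,\dots,N\}$ receives a feature vector $h_{k,i}\in\mathbb R^M$, outputs a prediction $\hat y_{k,i}\in\{\pm1\}$, and then observes a label $y_{k,i}$. The processes are defined for all integers $i$, and learning starts at $i=1$.

**(Assumption 1)** *The concept is the stationary process*
$$w^o_i=\rho\,w^o_{i-1}+q_i,\qquad \rho=e^{-\gamma},\quad 0<\gamma\le 1/4,$$
*where the $q_i\sim\mathcal N(0,Q)$ are independent. The rate $\gamma$ and the matrix $Q\succ0$ are known.*

The factor $\rho$ keeps the angular speed of the hyperplane from decaying. The vectors $\rho^{-i}w_i^o$ define the same hyperplanes and have independent increments.

**(Assumption 2)** *The features $h_{k,i}\sim D_k$ are independent over $k$ and $i$ and independent of the concept. Each $D_k$ is an arbitrary unknown distribution on $\mathbb R^M\setminus\{0\}$. The label $y_{k,i}$ is the clean label $y^o_{k,i}=\operatorname{sgn}(h_{k,i}^{\mathsf T}w_i^o)$, flipped independently with known probability $\eta<1/2$.*

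**(Assumption 3)** *For some integer $d\ge1$, all labeled samples of round $i$ are known to every node before it predicts in round $i+d$.*

A fusion center corresponds to $d=1$. On a connected network whose nodes relay samples, $d$ is at most the diameter plus one.

Let $\beta=1-2\eta$. The network excess-risk for the misclassification loss is
$$\mathrm{ER}(i)\triangleq\frac1N\sum_{k=1}^N\mathbb P(\hat y_{k,i}\ne y_{k,i})-\eta=\frac\beta N\sum_{k=1}^N\mathbb P(\hat y_{k,i}\ne y^o_{k,i}).\tag{1}$$
A linear change of variables and a rescaling of each feature vector leave the labels unchanged. We therefore assume from now on that $w_i^o\sim\mathcal N(0,I_M)$ and $\|h_{k,i}\|=1$. The letters $C,c$ denote positive absolute constants that may change from line to line.

The algorithm restarts every $T$ rounds, where $J$ is the integer for which
$$T=2^J\in\Big(\frac1{2\gamma},\frac1\gamma\Big],\qquad\text{and}\qquad n=NT,\quad L=\log(N/\gamma).$$
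Number the samples of one window $t=1,\dots,n$, first by round and then by node. The concept path in the window is a known linear function of a standard Gaussian vector $\omega\in\mathbb R^{MT}$, whose law we denote by $\Gamma$. For sample $t=(k,i)$ we may thus write
$$z_t\triangleq h_{k,i}^{\mathsf T}w^o_i=\phi_t^{\mathsf T}\omega,$$
where the unit vector $\phi_t$ is computed from $h_{k,i}$ and $i$.

---

**Algorithm 1: Cascade of selective classifiers (one window)**

Let $C_0$ be a sufficiently large absolute constant and let $\Lambda=128(1+\sqrt{2\log 4n})$. Create one level for each step-size $\mu_l=2^{l-1}\sqrt\gamma$, $l\ge1$, that satisfies $\mu_l\le\beta/C_0$. Each level holds a probability measure $\pi$, initially $\Gamma$, and a set $S$ of *anchors*, initially empty.

Sample $t$ enters level 1. A level with step-size $\mu$ that receives it proceeds as follows.

1. Set $\sigma_t=\max\{1/n,\ \operatorname{dist}(\phi_t,\operatorname{span}\{\phi_j:j\in S\})\}$ and $a_t=\Lambda\sigma_t$.
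2. Let $u_t$ and $v_t$ be the mean and standard deviation of $\phi_t^{\mathsf T}x$ for $x\sim\pi$. By sampling, compute estimates that satisfy, with probability at least $1-n^{-3}$,
$$|\hat u_t-u_t|+|\hat v_t-v_t|\le v_t/100.\tag{2}$$
Set $s_t=\max\{\hat v_t,a_t\}$.
3. If $|\hat u_t|\ge s_t/8$, *predict* $\operatorname{sgn}\hat u_t$. Otherwise *defer* the sample to the next level.
4. When $y_t$ is revealed, multiply $\pi$ by $\exp\ell_t(\phi_t^{\mathsf T}x)$ and renormalize. Here $\kappa=C_0\mu^2/\beta$ and
$$\ell_t(z)=\begin{cases}\mu\,(y_t-\beta\operatorname{sgn}\hat u_t)\,z/|\hat u_t|,&\text{if the level predicted},\\[2pt] \kappa\,(y_tz-\beta\max\{|z|,a_t\})/s_t,&\text{if it deferred}.\end{cases}$$
5. If the level deferred, add $t$ to $S$ with probability $\mu^2/L$, using a fresh coin.

A sample on which no level predicts is assigned $+1$.

---

Every $\ell_t$ is concave, so $\pi$ remains log-concave. Note also that $\kappa\le\mu$.

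Algorithm 1 reads the samples one at a time, and it is deployed on the network as follows. The first window starts at a round chosen uniformly from $\{1,\dots,T\}$. Let $f_{k,i}$ be the randomized map from features to labels defined by Steps 1–3, with the state frozen just before sample $(k,i)$. In round $i+d$, node $k$ outputs $f_{k,i}(h_{k,i+d})$. Assumption 3 makes this possible.

## 3. Excess-Risk, the Clean-Label Benchmark, and Tools

Consider an ideal learner that knows $D_1,\dots,D_N$ and has unlimited computing power. It sees $h_{k,i}$, together with the features and *clean* labels of all nodes in all earlier rounds, back to $-\infty$. Define
$$\varepsilon\triangleq\frac1N\sum_{k=1}^N\min_{\hat y}\ \mathbb P(\hat y\ne y^o_{k,i})\qquad\text{(clean-label benchmark)},$$
where the minimum is over such learners. By stationarity, $\varepsilon$ does not depend on $i$. Noisy labels can be simulated from clean ones, so every strategy satisfies
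$$\mathrm{ER}(i)\ge\beta\varepsilon.\tag{3}$$

For a fixed $h$, the clean label changes across a lag of $m$ rounds with probability $\arccos(\rho^m)/\pi\le\sqrt{\gamma m}$. Even a learner that knows $w^o_{i-1}$ errs with the probability given by $m=1$. Writing $H_b$ for the binary entropy in nats, we obtain
$$\varepsilon\ge\frac{\arccos\rho}{\pi}\ge c\sqrt\gamma,\qquad H_b(\varepsilon)\le CL\varepsilon.\tag{4}$$

**Example 1.** Let every $D_k$ be uniform on the $M$ coordinate vectors, with $N\le M\le1/\gamma$. Let $m$ be the time since any node last saw the current feature. It is geometric with mean of order $M/N$. Repeating the last clean label of that feature is optimal, even if the value of the coordinate at that time is revealed. Hence $\varepsilon=\mathbb E\arccos(\rho^m)/\pi$, which is of order $\sqrt{\gamma M/N}$. ∎

We use the following facts.

**(F1)** Marginals of log-concave laws are log-concave. A log-concave real variable $X$ with standard deviation $v$ has density at most $1/v$ and satisfies $\mathbb P(|X-\mathbb EX|>tv)\le e^{1-t}$ [20]. Consequently $\mathbb E|X|\ge v/4$. Moreover, if $f$ is $b$-Lipschitz and $bv\le c$, then $\log\mathbb Ee^{f(X)}\le\mathbb Ef(X)+Cb^2v^2$.

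**(F2)** A standard Gaussian vector conditioned on a convex set has covariance at most $I$ [21].

**(F3)** If $K$ is closed, convex and symmetric, then $\Gamma(m+K)\ge e^{-\|m\|^2/2}\Gamma(K)$ for every $m$ [18], and $\mathbb E\exp(\operatorname{dist}(\omega,K)^2/4)\le1/\Gamma(K)$ [22].

**(F4)** The occupation measure of Brownian motion on a time interval almost surely has a continuous density, which is positive at the starting point [23].

**(F5)** Let $F$ be convex and $b$-Lipschitz on $\mathbb R^m$. The density proportional to $e^{-\|x\|^2/2-F(x)}$ can be sampled to total variation $\delta$ with $\mathrm{poly}(m,b,1/\delta)$ arithmetic operations and evaluations of $F$. This is a special case of [20].

**(F6)** If $\mathbb Ee^{X_S}\le1$ for every $S\subseteq\{1,\dots,n\}$, then $\mathbb EX_{\hat S}\le(1+\mathbb E|\hat S|)\log(n+1)$ for every random set $\hat S$. This follows from Jensen's inequality, because the weights $(n+1)^{-|S|-1}$ sum to at most one.

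## 4. Tracking under Arbitrary Feature Distributions

**Theorem 1 (Near-optimal excess-risk for every feature distribution).** *Let Assumptions 1–3 hold. Algorithm 1, deployed as in Section 2, uses $\mathrm{poly}(M,N,1/\gamma)$ arithmetic operations per round. For all $i\ge T+d$,*
$$\boxed{\ \mathrm{ER}(i)\le C\log^7(N/\gamma)\,\varepsilon+\beta\sqrt{\gamma d}\ }\tag{5}$$
*where $C$ is an absolute constant. In particular, its excess-risk is at most $C(L^7/\beta+\sqrt d)$ times that of any strategy.*

The proof uses two lemmas. For a given level, let:

- $n_{\rm in}$ be the number of samples it receives in a window;
- $n_{\rm out}$ be the number it defers;
- $n_{\rm err}$ be the number of its predictions that differ from the clean label;
- $n_{\rm band}$ be the number of deferred samples with $|z_t|<a_t$.

**Lemma 1 (One level).** *Let Assumptions 1–2 hold, and suppose that (2) always holds. A level with step-size $\mu$ satisfies*
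$$\mathbb En_{\rm out}\le\tfrac14\mathbb En_{\rm in}+16\,\mathbb En_{\rm band}+L/\mu^2,\tag{6}$$
$$\beta\,\mathbb En_{\rm err}\le C\big(\mu\,\mathbb En_{\rm in}+\mu\,\mathbb En_{\rm band}+L/\mu\big).\tag{7}$$

*Proof.* See Appendix A. ∎

**Lemma 2 (Dimension versus margin).** *Let Assumptions 1–2 hold and let $r\in(0,1]$. There is a random subspace $\mathcal U\subseteq\mathbb R^{MT}$, depending only on the concept process and on independent auxiliary randomness, such that*
$$\mathbb E\dim\mathcal U\le CL^{9/2}\,n\varepsilon\, r,\qquad\mathbb E\,\#\{t:|z_t|\le4\Lambda\operatorname{dist}(\phi_t,\mathcal U)\}\le CL^5\,n\varepsilon/r.\tag{8}$$

*Proof.* See Appendix B. ∎

The subspace $\mathcal U$ appears only in the analysis.

*Proof of Theorem 1.* We first treat the idealized run in which any estimate that violates (2) is replaced by the exact value.

**Step 1: samples in the band.** Fix a level with step-size $\mu$. Take $\mathcal U$ from Lemma 2 with $r=\mu/L$, and put $\delta_t=\operatorname{dist}(\phi_t,\mathcal U)$. Call a deferred sample *novel* if $\sigma_t>\max\{1/n,4\delta_t\}$.

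Suppose that $m$ novel samples become anchors, and let $G$ be the Gram matrix of their vectors $\phi_t/\sigma_t$. Each of these vectors is at distance at least one from the span of the earlier ones, so $\det G\ge1$. Write $G=G_1+G_2$, using the projections onto $\mathcal U$ and onto its orthogonal complement. The matrix $G_1$ has rank at most $\dim\mathcal U$ and norm at most $n^3$, and $\operatorname{Tr}G_2\le m/16$. Hence
$$4^m\le\det(I+4G_1+4G_2)\le\det(I+4G_1)\det(I+4G_2)\le(1+4n^3)^{\dim\mathcal U}e^{m/4}.$$
It follows that $m\le CL\dim\mathcal U$.

The anchor coin of a sample is independent of whether that sample is novel. The expected number of novel samples is therefore $(L/\mu^2)\,\mathbb Em\le CL^{11/2}n\varepsilon/\mu$.

A sample counted by $n_{\rm band}$ that is not novel satisfies $|z_t|\le\Lambda/n$ or $|z_t|\le4\Lambda\delta_t$. Since $z_t\sim\mathcal N(0,1)$, the first case contributes at most $\Lambda\le C\sqrt L$ in expectation. The second case is covered by (8). Since $n\varepsilon\ge c$,
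$$\mu\,\mathbb En_{\rm band}\le CL^6n\varepsilon.\tag{9}$$

**Step 2: summing over levels.** Let $n_l$ be the number of samples that reach level $l$, and put $X_l=\mu_l\mathbb En_l$. We use the same notation for the first index $l^*$ with $\mu_{l^*}>\beta/C_0$. Thus $n_{l^*}$ counts the samples on which no level predicts.

By (4) and $n>1/(2\gamma)$, we have $X_1=n\sqrt\gamma\le Cn\varepsilon$ and $L/\mu_l\le CLn\varepsilon$. Relations (6) and (9) give
$$X_{l+1}\le\tfrac12X_l+CL^6n\varepsilon,$$
so $X_l\le CL^6n\varepsilon$ for all $l\le l^*$. By (7), each level has $\beta\,\mathbb En_{\rm err}\le CL^6n\varepsilon$. Also $\beta\,\mathbb En_{l^*}\le C_0X_{l^*}$. There are at most $CL$ levels, and therefore
$$\beta\,\mathbb E\,\#\{t:\text{the prediction differs from }y^o_t\}\le CL^7n\varepsilon.\tag{10}$$
The actual run differs from the idealized one with probability at most $CLn\cdot n^{-3}$. Hence (10) also holds for the actual run.

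**Step 3: deployment.** The rule $f_{k,i}$ is independent of both $h_{k,i}$ and $h_{k,i+d}$, even when the concept path is given. Consequently,
$$\mathbb P\big(f_{k,i}(h_{k,i+d})\ne y^o_{k,i+d}\big)\le\mathbb P\big(f_{k,i}(h_{k,i})\ne y^o_{k,i}\big)+\sqrt{\gamma d}.$$
For $i\ge T$, the position of round $i$ in its window is uniform. Averaging over $k$ and using (1) and (10) proves (5). The comparison with other strategies follows from (3) and (4).

**Step 4: running time.** Since $s_t\ge1/n$, each $\ell_t$ is $16n$-Lipschitz. Each $\pi$ therefore has the form in (F5), with $m=MT$ and $b\le16n^2$. By (F1), the normalized fourth moment of $\phi_t^{\mathsf T}x$ is bounded by an absolute constant. Median-of-means estimates from $O(\log n)$ sufficiently accurate samples then satisfy (2) with probability at least $1-n^{-3}$. The remaining steps are linear algebra. ∎

## 5. Cooperation and a Stochastic-Gradient Alternative

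The same analysis limits the benefit of cooperation. When all nodes have the same feature distribution, write $\varepsilon_N$ for the benchmark with $N$ nodes.

**Theorem 2 (Cooperation versus no cooperation).** *Let Assumptions 1–2 hold with $D_1=\dots=D_N$. Then*
$$\varepsilon_1\le C\sqrt N\,\log^7(N/\gamma)\,\varepsilon_N.$$
*The exponent of $N$ cannot be lowered.*

*Proof.* Run Algorithm 1 at a single node with $\eta=0$ and $d=1$. Thus $n=T$, but we keep $L=\log(N/\gamma)$. Apply Lemma 2 to the $N$-node network with parameter $r/\sqrt N$. By symmetry, one node accounts for a fraction $1/N$ of the expected count in (8). For that node, the two bounds in (8) become
$$CL^{9/2}\,T(\sqrt N\varepsilon_N)\,r\qquad\text{and}\qquad CL^5\,T(\sqrt N\varepsilon_N)/r.$$
The single-node value of $\Lambda$ is smaller, which can only reduce the count. The proof of (5) uses $\varepsilon$ only through (8) and the inequality $\varepsilon\ge c\sqrt\gamma$. It therefore applies with $\sqrt N\varepsilon_N$ in place of $\varepsilon$. The error of this single-node learner is at least $\varepsilon_1$, which proves the bound.

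In Example 1 with $M=N$ and $\gamma=1/(4N)$, the ratio $\varepsilon_1/\varepsilon_N$ is of order $\sqrt N$. ∎

If dependence on the dimension is acceptable, a constant step-size rule suffices. Consider an incremental strategy [24], in which one vector $x$, initially zero, visits all nodes in each round. With $s=(\gamma M/(N\beta^2))^{1/3}$, node $k$ computes
$$u=\frac{h_{k,i}^{\mathsf T}x}{s},\qquad R=\sqrt{1+u^2},\qquad x\leftarrow x+\frac{\beta s}{4R}\Big(y_{k,i}-\frac{\beta u}{R}\Big)h_{k,i}.\tag{11}$$
Between rounds, $x$ is multiplied by $\rho$. In round $i+1$, each node classifies with the vector it received in round $i$. No samples are exchanged, and each update costs $O(M)$ operations on the normalized features.

**Theorem 3 (A constant step-size rule).** *Let Assumptions 1–2 hold, and suppose that $x$ can visit all nodes within each round. Then (11) satisfies*
$$\limsup_{m\to\infty}\frac1m\sum_{i=1}^m\mathrm{ER}(i)\le21\Big(\frac{\beta\gamma M}{N}\Big)^{1/3}+\beta\sqrt\gamma.$$

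*Proof.* Let $V=\|x-w^o_i\|^2/s^2$ and $z=h_{k,i}^{\mathsf T}w_i^o/s$. Averaged over the label noise, one update changes $V$ by at most $\beta^2E$, where
$$E=-\frac12\Big(\operatorname{sgn}z-\frac uR\Big)\frac{z-u}{R}+\frac1{4R^2}.$$
By symmetry, take $z>0$. If $u\le0$, then $E\le1/4$ always, and $E\le-1/4$ when $z\ge1$. If $u>0$, then $1-u/R\in[1/(2R^2),1/R^2]$. In that case $E\le0$ when $z\ge2R$, and $E\le1/R^2\le\min\{1,4/z^2\}$ otherwise. In all cases,
$$E\le-\tfrac14\mathbf 1\{uz\le0\}+\min\{1,4/z^2\}.$$
Since $sz\sim\mathcal N(0,1)$, the last term has mean at most $8s/\sqrt{2\pi}\le3.2s$.

Between rounds, $\mathbb EV$ grows by at most $2\gamma M/s^2$. Telescoping shows that the long-run average of $\mathbb P(uz\le0)$ is at most $12.8s+8\gamma M/(N\beta^2s^2)\le21s$. The lag of one round adds at most $\sqrt\gamma$, as in Step 3 above. Multiplying by $\beta$ completes the proof. ∎

Setting $\eta=0$ shows that, for all feature distributions,
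$$c\sqrt\gamma\le\varepsilon\le21(\gamma M/N)^{1/3}+\sqrt\gamma.$$
Example 1 shows that $\varepsilon$ can be polynomially smaller than this upper bound. Algorithm 1 follows $\varepsilon$ throughout the range without knowing it.

## 6. General Discussion

The cascade can be understood through a simple budget, in which we ignore logarithms and fix $\eta$. A level with step-size $\mu$ pays about $\mu^2$ nats per sample for label noise and gains about $\mu$ nats per mistake. To keep its error rate near $\varepsilon$, it must receive only a fraction $\varepsilon/\mu$ of the data. It must also compete with a description of the concept that costs only $\mu\varepsilon$ nats per sample.

Lemma 2 supplies this trade-off. Its proof uses the drift itself. A Brownian path spends time at all offsets near a decision boundary, so accurate label prediction requires accurate linear information about the concept. This holds even when the feature distribution has atoms.

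The result has several limitations. Algorithm 1 shares raw samples and relies on log-concave sampling, so it establishes tractability and is not offered as a practical method. We have not optimized the exponent 7, and we do not claim that the delay term is optimal. Unknown drift parameters, feature-dependent noise rates, and features whose distribution moves with the concept are not covered. Whether a diffusion strategy can satisfy a bound like (5) remains open.

## 7. Conclusion

For a hyperplane that follows a stationary Gaussian walk with known parameters, random label noise of known rate creates at most a polylogarithmic gap between efficient and optimal classification, when the noise rate and the delay are fixed. This holds for all fixed feature distributions that are independent of the concept, and the factor does not depend on the dimension.

## Appendix A. Analysis of One Level

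We prove Lemma 1. Sums over $t$ run over the samples received by the level. Let $\pi_t$ be its measure just before sample $t$, and let $\hat S$ be its final anchor set. Step 5 of the algorithm gives
$$L\,\mathbb E|\hat S|=\mu^2\,\mathbb En_{\rm out}\le\mu^2\,\mathbb En_{\rm in}.\tag{A.1}$$
The constants $C$ in this appendix do not depend on $C_0$.

### A.1. A comparison measure

Condition on the features. For $S\subseteq\{1,\dots,n\}$, define
$$\sigma_t(S)=\max\{1/n,\ \operatorname{dist}(\phi_t,\operatorname{span}\{\phi_j:j\in S\})\},$$
$$K_S=\{x:\ |\phi_t^{\mathsf T}x|\le\Lambda\sigma_t(S)/128\ \text{ for all }t\le n\}.$$

Split $x\sim\Gamma$ into its projection $x'$ on the span and the independent remainder $x''$. With probability at least $e^{-CL|S|}$, we have $\|x'\|\le1/n$. By a union bound, with probability at least $1/2$ we have $|\phi_t^{\mathsf T}x''|\le\sqrt{2\log4n}\,\sigma_t(S)$ for all $t$. Together these events imply $x\in K_S$, so
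$$-\log\Gamma(K_S)\le CL(|S|+1).$$

Let $m_S$ be $\omega$ minus its nearest point in $K_S$, and let $\nu_S$ be $\Gamma$ conditioned on $m_S+K_S$. By the first part of (F3),
$$\mathrm{KL}(\nu_S\|\Gamma)\le\|m_S\|^2/2-\log\Gamma(K_S).$$
By the second part, (F6) applies to $X_S=\|m_S\|^2/4+\log\Gamma(K_S)$. For $\nu=\nu_{\hat S}$, we obtain
$$\mathbb E\,\mathrm{KL}(\nu\|\Gamma)\le CL(1+\mathbb E|\hat S|).\tag{A.2}$$

The support of $\nu$ lies in $\omega+2K_{\hat S}$, and $\sigma_t(\hat S)\le\sigma_t$. Hence every $x$ in this support satisfies
$$|\phi_t^{\mathsf T}x-z_t|\le a_t/64\qquad\text{for every received sample }t.\tag{A.3}$$

### A.2. Removing the label noise

We abbreviate $\ell_t(\phi_t^{\mathsf T}x)$ by $\ell_t$ inside integrals. The updates telescope, so in every realization
$$\sum_t\big(\mathbb E_\nu\ell_t-\log\mathbb E_{\pi_t}e^{\ell_t}\big)=\mathbb E_\nu\log\frac{d\pi_{\rm final}}{d\Gamma}\le\mathrm{KL}(\nu\|\Gamma).\tag{A.4}$$

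Let $\zeta_t=y_t-\beta y^o_t$. Condition on $\omega$, the features, and all randomness used before $y_t$ is revealed. Then $\zeta_t$ has mean zero and takes values in an interval of length 2. Write $\ell_t(z)=\lambda_t\zeta_tz+\bar\ell_t(z)$, where
$$\lambda_t=\frac{\mu}{|\hat u_t|},\qquad\bar\ell_t(z)=\beta\lambda_t(y^o_t-\operatorname{sgn}\hat u_t)z\qquad\text{(predicted)},$$
$$\lambda_t=\frac{\kappa}{s_t},\qquad\bar\ell_t(z)=\beta\lambda_t\big(y^o_tz-\max\{|z|,a_t\}\big)\qquad\text{(deferred)}.$$

In both cases $\lambda_t\le8\mu/s_t$ and $\ell_t$ is $2\lambda_t$-Lipschitz. Relation (2) gives $v_t\le s_t/0.99$. Since $\mu\le1/C_0$ is small, (F1) yields
$$\log\mathbb E_{\pi_t}e^{\ell_t}\le\lambda_t\zeta_tu_t+\mathbb E_{\pi_t}\bar\ell_t+C\mu^2.$$
Put $g_t=\mathbb E_\nu\bar\ell_t-\mathbb E_{\pi_t}\bar\ell_t$ and $\tilde z_t(S)=\mathbb E_{\nu_S}\phi_t^{\mathsf T}x$. Then (A.4) becomes
$$\sum_tg_t\le\mathrm{KL}(\nu\|\Gamma)+C\mu^2n_{\rm in}+\sum_t\lambda_t\zeta_t(u_t-z_t)+\sum_t\lambda_t\zeta_t\big(z_t-\tilde z_t(\hat S)\big).\tag{A.5}$$

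The first sum on the right has mean zero. Its terms are integrable because $\lambda_t$ and $u_t$ have deterministic bounds.

The second sum needs care, because $\hat S$ depends on the noise. For a fixed $S$, let $b_t(S)$ be $\lambda_t$ times the truncation of $z_t-\tilde z_t(S)$ to $[-a_t/64,a_t/64]$. Given $\omega$ and the features, this coefficient is determined before $y_t$ is revealed, and $|b_t(S)|\le\mu/8$. By Hoeffding's lemma,
$$X_S=\sum_t\big(b_t(S)\zeta_t-b_t(S)^2/2\big)$$
satisfies $\mathbb Ee^{X_S}\le1$. By (A.3), the truncation is inactive when $S=\hat S$. Fact (F6) therefore bounds the mean of the second sum by $CL(1+\mathbb E|\hat S|)+\mu^2\mathbb En_{\rm in}$.

Combining this with (A.1), (A.2) and (A.5),
$$\mathbb E\sum_tg_t\le C_1\big(\mu^2\mathbb En_{\rm in}+L\big),\tag{A.6}$$
where $C_1$ does not depend on $C_0$.

### A.3. The gain from each sample

By (2), $|u_t-\hat u_t|\le s_t/99$. There are three cases.

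*Correct prediction.* Here $\bar\ell_t=0$, so $g_t=0$.

*Incorrect prediction.* Here $z_t\operatorname{sgn}\hat u_t\le0$ and $|\hat u_t|\ge s_t/8$. By (A.3),
$$g_t=\frac{2\beta\mu}{|\hat u_t|}\operatorname{sgn}(\hat u_t)\big(u_t-\tilde z_t(\hat S)\big)\ge2\beta\mu\Big(1-\frac8{99}-\frac8{64}\Big)\ge\beta\mu.$$

*Deferral.* We have $\bar\ell_t(z_t)\ge-\beta\kappa\mathbf 1\{|z_t|<a_t\}$, and $\bar\ell_t$ is $(2\beta\kappa/s_t)$-Lipschitz. By (A.3),
$$\mathbb E_\nu\bar\ell_t\ge-\beta\kappa\mathbf 1\{|z_t|<a_t\}-\beta\kappa/32.$$
By (F1) and (2),
$$\mathbb E_{\pi_t}\bar\ell_t\le\frac{\beta\kappa}{s_t}\big(|u_t|-\max\{v_t/4,a_t\}\big)\le\beta\kappa\Big(\frac18+\frac1{99}-\frac1{4.04}\Big)\le-\frac{\beta\kappa}{10}.$$
Thus $g_t\ge\beta\kappa/16-\beta\kappa\mathbf 1\{|z_t|<a_t\}$.

Substituting these bounds and $\beta\kappa=C_0\mu^2$ into (A.6) gives
$$\beta\mu\,\mathbb En_{\rm err}+\frac{C_0\mu^2}{16}\mathbb En_{\rm out}\le C_1\mu^2\mathbb En_{\rm in}+C_0\mu^2\mathbb En_{\rm band}+C_1L.$$
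Fixing a sufficiently large absolute constant $C_0\ge64C_1$ yields (6) and (7). ∎

## Appendix B. Dimension versus Margin

### B.1. A single time scale

Let $\bar D=\frac1N\sum_kD_k$.

**Lemma 3.** *Let Assumptions 1–2 hold. Let $\tau\in\{1,\dots,T\}$ and $\alpha^2=1-e^{-2\gamma\tau}$. From $w\sim\mathcal N(0,I_M)$ and independent randomness, one can construct a subspace $U\subseteq\mathbb R^M$ and events $G(h)$, indexed by unit vectors, such that:*

1. $\mathbb E\dim U\le CL\,\tau N\varepsilon$;
2. $\mathbb P(G(h)\mid w)\ge c$ *whenever* $|h^{\mathsf T}w|\le\alpha$;
3. $\mathbb E[\mathbf 1_{G(h)}\operatorname{dist}(h,U)]\le CL\varepsilon$ *for an independent* $h\sim\bar D$.

*Proof.* Since $\gamma\tau\le1$, we have $c\gamma\tau\le\alpha^2\le2\gamma\tau$. Take an independent $\xi\sim\mathcal N(0,I_M)$ and an independent standard Brownian motion $B$ in $\mathbb R^M$. Define
$$w(0)=\sqrt{1-\alpha^2}\,w+\alpha\xi,\qquad w(t)=e^{-\gamma t}\big(w(0)+B(e^{2\gamma t}-1)\big),\quad 0\le t\le\tau.$$
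At integer times, this is a copy of the concept process that equals $w$ at time $-\tau$. Draw fresh features for all nodes in rounds $1,\dots,\tau$, and let $Y$ be their clean labels. Let $\mathcal G$ consist of $w$, $B$ and these features.

*Entropy of the labels.* Extend the experiment to the rounds $-\tau+1,\dots,\tau$. Including these additional labels and removing $B$ from the conditioning can only increase the entropy. Given $w$, data from earlier rounds are irrelevant by the Markov property, so they may be added to the conditioning. The chain rule, Fano's inequality and the concavity of $H_b$ then give
$$H(Y\mid\mathcal G)\le2\tau NH_b(\varepsilon)\le CL\,\tau N\varepsilon.\tag{B.1}$$

*The subspace.* Given $(\mathcal G,Y)$, the vector $\xi$ is a standard Gaussian conditioned on a polyhedron. Its covariance $P$ satisfies $P\preceq I$ by (F2). Let $U$ be spanned by the eigenvectors of $P$ with eigenvalue at most $1/2$. Gaussian laws maximize differential entropy for a given covariance, so
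$$H(Y\mid\mathcal G)=I(\xi;Y\mid\mathcal G)\ge-\tfrac12\mathbb E\log\det P\ge\tfrac{\log2}{2}\,\mathbb E\dim U.$$
This proves part 1. The definition of $U$ also gives
$$\operatorname{dist}(h,U)^2\le2\,h^{\mathsf T}Ph.\tag{B.2}$$

*A second path.* Draw $\xi'$ from the same conditional law as $\xi$, independently given $(\mathcal G,Y)$. Define $w'(t)$ from $w$, $\xi'$ and $B$ in the same way as $w(t)$. The two paths have the same law. Let
$$Z=\sum_{i=1}^\tau\sum_{k=1}^N D_k\{h:\operatorname{sgn}h^{\mathsf T}w(i)\ne\operatorname{sgn}h^{\mathsf T}w'(i)\},$$
and let $p(Y)$ be the conditional probability of the realized labels given $\mathcal G$.

Given $(w,B)$, the joint law of the features, $\xi$ and $\xi'$ has density $\mathbf 1\{\text{all labels agree}\}/p(Y)$ with respect to the product law. Under the product law, for fixed $\xi$ and $\xi'$, all labels agree with probability at most $e^{-Z}$. Hence $\mathbb E[p(Y)e^Z]\le1$, and Jensen's inequality gives $\mathbb EZ\le H(Y\mid\mathcal G)$.

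Let $F(h)$ be the fraction of real times $t\in[0,\tau]$ at which the two paths label $h$ differently. For either path, the labels at times $t$ and $\lceil t\rceil$ differ with probability at most $\arccos(\rho)/\pi\le\varepsilon$. Therefore, for $h\sim\bar D$,
$$\mathbb EF(h)\le\frac{\mathbb EZ}{\tau N}+2\varepsilon\le CL\varepsilon.\tag{B.3}$$

*Occupation time.* Consider the scalar Brownian motion $b(s)=h^{\mathsf T}(w(0)+B(s))$ on $[0,\alpha^2]$. Let $G(h)$ be the event that its occupation density is at least $c_1\alpha$ throughout $[-c_1\alpha,c_1\alpha]$.

Suppose $|h^{\mathsf T}w|\le\alpha$. With conditional probability at least $c$, the motion starts in $[-2\alpha,2\alpha]$ and hits zero before time $\alpha^2/2$. The strong Markov property, Brownian scaling and (F4) then prove part 2 for a small absolute constant $c_1$.

The two paths label $h$ differently whenever $b(s)$ lies strictly between $0$ and $-\alpha h^{\mathsf T}(\xi'-\xi)$. The time change $s=e^{2\gamma t}-1$ covers $[0,\alpha^2]$ and satisfies $ds/dt\le2e^2\gamma$. On $G(h)$, it follows that
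$$F(h)\ge c\min\{1,|h^{\mathsf T}(\xi'-\xi)|\}.$$
Condition on $(\mathcal G,\xi,h)$, which determines $G(h)$ and $P$. By the density bound in (F1), $|h^{\mathsf T}(\xi'-\xi)|\ge\frac14\sqrt{h^{\mathsf T}Ph}$ with probability at least $1/2$. Since $h^{\mathsf T}Ph\le1$,
$$\mathbb E\big[\mathbf 1_{G(h)}\sqrt{h^{\mathsf T}Ph}\,\big]\le C\,\mathbb EF(h).$$
Together with (B.2) and (B.3), this proves part 3. ∎

### B.2. Proof of Lemma 2

*Decomposition over time scales.* Index the rounds of the window by $0,\dots,T-1$, and let $i_j=2^j\lfloor i/2^j\rfloor$. Then
$$w^o_i=\sum_{j=0}^{J-1}\big(w^o_{i_j}-w^o_{i_{j+1}}\big)+w^o_0,$$
where we count $w_0^o$ as the term $j=J$. Term $j$ depends on $i$ only through the dyadic block $b$ of length $2^j$ that contains $i$. It equals $V_{j,b}\,\omega$ for a deterministic matrix with
$$\|V_{j,b}\|\le A_j\triangleq\sqrt{2\gamma2^j}.$$

We will choose subspaces $U_{j,b}\subseteq\mathbb R^M$ and set $\mathcal U=\sum_{j,b}V_{j,b}^{\mathsf T}U_{j,b}$. For a sample $t$ with feature $h_t$, let $\delta_{t,j}=\operatorname{dist}(h_t,U_{j,b})\le1$, where $b$ is the block containing its round. Then
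$$\operatorname{dist}(\phi_t,\mathcal U)\le\sum_{j=0}^JA_j\delta_{t,j}.$$
Put $\Lambda'=4\Lambda(J+1)\le CL^{3/2}$. A sample counted in (8) must satisfy at least one of the events
$$E_{t,j}=\{|z_t|\le\Lambda'A_j\delta_{t,j}\}.$$

*Short blocks.* If $r^22^j<1$, take $U_{j,b}=\{0\}$. By (4),
$$\mathbb P(E_{t,j})\le\Lambda'A_j\le\Lambda'\sqrt{2\gamma}/r\le C\Lambda'\varepsilon/r.$$

*Long blocks.* Otherwise, apply Lemma 3 with $\tau=\lfloor r^22^j\rfloor$, so that $crA_j\le\alpha\le A_j$. Let $w^-$ be the concept $2^j$ rounds before the block starts. Put $A'=2e^2\Lambda'A_j$ and $a=\min\{1,A'\}$, and note that $\alpha\le a$. Run the construction of Lemma 3 from the standard Gaussian vector
$$w=\sqrt{1-a^2}\,w^-+a\,g,$$
where $g\sim\mathcal N(0,I_M)$ is fresh.

Suppose $|h^{\mathsf T}w^-|\le A'$. Given $w^-$, the variable $h^{\mathsf T}w$ has standard deviation $a$ and mean of magnitude at most $a$. Part 2 of Lemma 3 then gives
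$$\mathbb P(G(h)\mid w^-)\ge c\,\alpha/a\ge p_0,\qquad p_0\triangleq c'r/\Lambda',$$
for an absolute constant $c'>0$.

Repeat this construction $m=\lceil L/p_0\rceil$ times, independently given $w^-$. Let $U_{j,b}$ be the sum of the resulting subspaces. By part 1,
$$\mathbb E\dim U_{j,b}\le Cm\,L\,\tau N\varepsilon\le CL^{7/2}\,r\,2^jN\varepsilon.$$
Summing over the $T/2^j$ blocks and the $J+1$ scales proves the first bound in (8).

For $h$ with $|h^{\mathsf T}w^-|\le A'$, bound $\operatorname{dist}(h,U_{j,b})$ using the first copy in which $G(h)$ occurs. Given $w^-$ and $h$, that copy has the law of a single copy conditioned on $G(h)$. The probability that no such copy exists is at most $(1-p_0)^m\le\gamma$. Part 3 therefore gives, for $h\sim\bar D$,
$$\mathbb E\big[\mathbf 1\{|h^{\mathsf T}w^-|\le A'\}\operatorname{dist}(h,U_{j,b})\big]\le\frac{CL\varepsilon}{p_0}+\gamma\le\frac{CL\Lambda'\varepsilon}{r}.\tag{B.4}$$

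Finally, condition on $(w^-,U_{j,b},h_t)$. The lag between $w^-$ and sample $t$ lies in $[2^j,2^{j+1})$, and the innovations during this lag are independent of the conditioning. Hence $z_t$ is Gaussian, with standard deviation in $[cA_j,\sqrt2A_j]$ and mean of magnitude at least $e^{-2}|h_t^{\mathsf T}w^-|$.

The conditional probability of $E_{t,j}$ is thus at most $C\Lambda'\delta_{t,j}$. If $|h_t^{\mathsf T}w^-|>A'$, it is also at most $e^{-\Lambda'^2/4}\le\gamma$. Averaging over the $N$ samples of a round and using (B.4),
$$\frac1N\sum_{t\text{ in the round}}\mathbb P(E_{t,j})\le\frac{CL\Lambda'^2\varepsilon}{r}+\gamma\le\frac{CL^4\varepsilon}{r}.$$
Summing over rounds and scales proves the second bound in (8). ∎
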